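# A Remainder-Free Proof of the Efficiency Bounds for Short-Term and Long-Term Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision with which a treatment policy can be evaluated is limited by a semiparametric efficiency bound. Wu et al. (2024) derived this bound for a short-term reward, and for a long-term reward whose outcome may be missing. We give a shorter proof of their theorem. We evaluate the candidate influence function with the regression functions of one law and the weights of another. The difference between its means under the two laws is then exactly the difference between the two rewards, and the theorem follows from continuity of the weights. No nuisance function is differentiated, no score is decomposed, and no remainder is estimated. Outcomes may be unbounded, and the treatment and observation probabilities may approach zero. We also correct one definition in the original statement.

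## 1. Introduction

A job training program, a drug or a recommendation rule is judged both by its immediate results and by its later consequences. The later outcomes are often lost to follow-up, at a rate that depends on the immediate ones. An analyst therefore needs to know how accurately each reward can be estimated.

Wu et al. (2024, Theorem 6.1) answer this question by finding the efficient influence functions of both rewards. This is their central result, on which their estimators and policy learning method are built. Their proof factorizes the likelihood, splits the score into seven components and describes the tangent space. It then differentiates each reward and matches the derivatives with eight inner products.

This paper replaces that calculation with one identity. Let $\phi$ be the uncentered candidate influence function at the true law $P$. Let $\phi^Q$ be the same expression with its weights, and nothing else, taken from another law $Q$. Then the reward $\mathbb V$ satisfies

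$$\mathbb V_Q-\mathbb V_P=\mathbb E_Q[\phi^Q]-\mathbb E_P[\phi^Q].$$

If $dQ=(1+th)\,dP$, the right side is $t\,\mathbb E_P[\phi^Qh]$. Since $\phi^Q\to\phi$ as $t\to0$, the derivative of the reward is $\mathbb E_P[\phi h]$, as required.

The paper makes three contributions.

- We prove both parts of the theorem by a single argument that uses only conditional expectations and Bayes' rule (Appendix A).
- We identify the regression function that the long-term formula requires, and determine exactly when the originally printed one can be used.
- We add two complements that the main proof does not need: differentiability along general submodels, and attainment of the bounds (Appendix B).

## 2. Related Work

**Efficiency with missing outcomes.** The influence functions below have the augmented inverse probability weighted form of Robins et al. (1994). For the average treatment effect, the analogue of the short-term bound is in Hahn (1998). The analogue of the long-term bound is in Kallus and Mao (2020, Theorem 2.1), under strict overlap. The double robustness of such functions is classical (Bang and Robins, 2005). So is the fact that ignorability leaves the observed law unrestricted (Gill et al., 1997).

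**Shorter derivations of influence functions.** Kennedy (2022) reviews quick rules that treat the data as discrete and produce a candidate, which must then be verified. A standard verification derives the remainder of a von Mises expansion and shows that it is $o(t)$ along submodels. Here that would mean tracking two weights and two nested regressions. Luedtke (2024) proves differentiability of primitives, such as conditional means, and combines them by a chain rule.

Two arguments are closest to ours. Rotnitzky et al. (2021, proof of Proposition 1) use double robustness to compute the derivative of a parameter already assumed to be regular, varying one nuisance component at a time. Chen et al. (2026, Theorem 1) obtain an influence function from a bounded Neyman orthogonal estimating function. They assume differentiable nuisance paths and Fréchet differentiability in the nuisance.

Our identity consists of the two classical halves of double robustness, applied under two different laws, and it can be rearranged into the usual von Mises expansion. What we contribute is its use as the whole derivative calculation. In this form the regressions of the perturbed law never appear, and the weights need only converge, at no particular rate.

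## 3. Problem Formulation

### 3.1. Notation and Setup

Each unit has features $X\in\mathbb R^d$ and a treatment $A\in\{0,1\}$. It has real potential outcomes $S(a)$ in the short term and $Y(a)$ in the long term, with $S=S(A)$ and $Y=Y(A)$. The indicator $R$ equals one when $Y$ is recorded. We observe independent copies of $Z=(X,A,S,R,RY)$, which has law $P$ and expectation $\mathbb E$.

Fix a measurable policy $\pi$ with values in $\{0,1\}$, and write $S^\pi=S(\pi(X))$ and $Y^\pi=Y(\pi(X))$. The rewards are

$$\mathbb V(\pi;s)=\mathbb E[S^\pi],\qquad \mathbb V(\pi;y)=\mathbb E[Y^\pi].$$

The potential outcomes defining the reward under discussion are taken to be integrable. A subscript $Q$ means that a quantity is computed under the law $Q$.

### 3.2. Formulation

We use the definitions of van der Vaart (1998, Section 25.3). A submodel $\{P_t\}$ with $P_0=P$ and densities $f_t$ with respect to a measure $\nu$ has *score* $h$ if

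$$t^{-1}\big(\sqrt{f_t}-\sqrt{f_0}\big)\to\tfrac12h\sqrt{f_0}\quad\text{in }L_2(\nu).\tag{1}$$

Scores belong to $L_2^0(P)$, the space of square-integrable functions with mean zero. Given a family of submodels, a function $g\in L_2^0(P)$ is an *influence function* of $\mathbb V$ if, along each of them,

$$\frac{d}{dt}\mathbb V_{P_t}\Big|_{t=0}=\mathbb E[gh].\tag{2}$$

It is *efficient* if it lies in the closed linear span of the scores. Its variance is then the *semiparametric efficiency bound*.

The standard family in a nonparametric model consists of the *linear submodels* $dP_t=(1+th)\,dP$, where $h$ is bounded with mean zero. Such a submodel has score $h$, since $(\sqrt{1+th}-1)/t\to h/2$ uniformly. Wu et al. work with regular parametric submodels without listing regularity conditions. We prove the theorem for the linear family and for every larger family that admits an influence function. Section 5.2 gives an explicit larger family.

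## 4. Identifiability

The following are Assumptions 5.1 and 5.2 of Wu et al.

**Assumption 4.1 (Ignorability).** For $a=0,1$, $(S(a),Y(a))\perp\!\!\!\perp A\mid X$. Also, $e(x)=P(A=1\mid X=x)$ lies in $(0,1)$.

**Assumption 4.2 (Missing at Random).** For $a=0,1$, $R\perp\!\!\!\perp Y(a)\mid X,S(a),A=a$. Also, $r(a,x,s)=P(R=1\mid A=a,X=x,S=s)$ is positive.

The model $\mathcal M$ consists of all laws of $Z$ that can arise under these assumptions. The law of $(X,S(a),Y(a))$ is

$$P(dx)\;P(ds\mid x,A=a)\;P(dy\mid x,s,A=a,R=1).\tag{3}$$

Indeed, Assumption 4.1 allows conditioning on $A=a$ in the last two factors, and Assumption 4.2 allows conditioning on $R=1$ in the last. Both rewards are therefore functions of the observed law. Define

$$\begin{aligned}
\mu_a(X)&=\mathbb E[S\mid X,A=a],\\
\tilde m_a(X,S)&=\mathbb E[Y\mid X,S,A=a,R=1],\\
m_a(X)&=\mathbb E[\tilde m_a(X,S)\mid X,A=a].
\end{aligned}\tag{4}$$

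By (3), $\mu_a(X)=\mathbb E[S(a)\mid X]$ and $m_a(X)=\mathbb E[Y(a)\mid X]$. We fix everywhere finite versions of these functions. For each law in $\mathcal M$ we use versions of $e$ and $r$ that satisfy the positivity conditions everywhere.

## 5. Efficiency Bounds for Short-Term and Long-Term Rewards

### 5.1. Efficient Influence Functions

Only the arm chosen by the policy matters, so we abbreviate

$$D=\mathbb I\{A=\pi(X)\},\qquad p=P(D=1\mid X),\qquad r=r(A,X,S),$$

$$\mu=\mu_{\pi(X)}(X),\qquad m=m_{\pi(X)}(X),\qquad \tilde m=\tilde m_{\pi(X)}(X,S).$$

**Theorem 5.1 (Efficiency Bounds).** *Let Assumptions 4.1 and 4.2 hold, and put*

$$\phi_s=\mu+\frac{D(S-\mu)}{p},\qquad
\phi_y=m+\frac{D(\tilde m-m)}{p}+\frac{DR(Y-\tilde m)}{p\,r}.$$

*(a) If $\mathbb E[\phi_s^2]<\infty$, then $\mathbb V(\pi;s)$ has efficient influence function $\phi_s-\mathbb V(\pi;s)$ and efficiency bound $\operatorname{Var}(\phi_s)$.*

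*(b) If $\mathbb E[\phi_y^2]<\infty$, then $\mathbb V(\pi;y)$ has efficient influence function $\phi_y-\mathbb V(\pi;y)$ and efficiency bound $\operatorname{Var}(\phi_y)$.*

*In each case there is no other influence function.*

Substituting

$$\frac Dp=\frac{\pi(X)A}{e(X)}+\frac{(1-\pi(X))(1-A)}{1-e(X)}$$

gives the arm-by-arm formulas of Wu et al. The moment conditions are implicit in their statement, since an influence function is square-integrable by definition.

**The definition of $m_a$.** Table 2 of Wu et al. defines $m_a(X)$ as the complete-case regression $\mathbb E[Y\mid X,A=a,R=1]$. Their proof instead treats it as the average of $\tilde m_a$ in (4), which is also the definition of Kallus and Mao (2020). The two can differ when missingness depends on $S$.

Replacing $m$ by $m+\delta(X)$ adds $(1-D/p)\,\delta(X)$ to $\phi_y$, and $1-D/p$ never vanishes. By uniqueness, the complete-case formula is correct exactly when the two definitions of $m$ agree almost surely. Theorem 5.1 thus covers every case in which the literal statement is true.

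For a case where it is false, let $X$ be constant, $\pi=1$, $e=1/2$, $Y(a)=S(a)\sim\mathrm{Bern}(1/2)$ and $r=(1+S)/2$. Then $m=1/2$ and the bound is $1/2$. The complete-case regression is $2/3$ and gives variance $19/36$.

The proof of Theorem 5.1 rests on the next lemma. For $Q\in\mathcal M$, keep the regressions of $P$ and take the weights from $Q$:

$$\phi_s^Q=\mu+\frac{D(S-\mu)}{p_Q},\qquad
\phi_y^Q=m+\frac{D(\tilde m-m)}{p_Q}+\frac{DR(Y-\tilde m)}{p_Q\,r_Q}.\tag{5}$$

We drop the labels $s$ and $y$ in statements that hold for both rewards.

**Lemma 5.2 (Exact Difference).** *If $Q\in\mathcal M$ and $\phi^Q$ is integrable under $P$ and $Q$, then*

$$\mathbb V_Q-\mathbb V_P=\mathbb E_Q[\phi^Q]-\mathbb E_P[\phi^Q].\tag{6}$$

Lemma 5.2 turns a question about differentiability of the reward into one about continuity of the weights. Appendix A proves the lemma and the theorem.

### 5.2. Extension to General Submodels

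Condition (1) alone cannot guarantee (2) in $\mathcal M$. To see this, add $B_t\xi/t^3$ to $Y(0)$ and $Y(1)$, where $B_t\sim\mathrm{Bern}(t^4)$ and $\xi\sim\mathrm{Exp}(1)$ are independent of each other and of all other variables. Then $\int(\sqrt{f_t}-\sqrt{f_0})^2d\nu\le2t^4$, so the score is zero, yet the long-term reward changes by $t$. Every version of the theorem must therefore restrict the submodels. A second-moment bound is enough.

**Proposition 5.3 (General Submodels).** *Suppose that $\mathbb E[\phi^2]<\infty$. Then (2) holds with $g=\phi-\mathbb V_P$ along every submodel of $\mathcal M$ satisfying (1) and*

$$\limsup_{t\to0}\Big\{\mathbb E_P\big[(\phi^{P_t})^2\big]+\mathbb E_{P_t}\big[(\phi^{P_t})^2\big]\Big\}<\infty.\tag{7}$$

Proposition 5.3 (proved in Appendix B) allows unbounded scores and changing supports. Condition (7) holds for the linear submodels. It also holds along any submodel on which the outcomes and inverse probabilities are uniformly bounded.

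### 5.3. Attaining the Bounds

Split a sample of size $n$ into a fixed number of equal folds. On each fold, let $\hat\phi_y$ be $\phi_y$ with its nuisance functions estimated from the other folds. Let $\hat{\mathbb V}(\pi;y)$ be the average of the resulting $n$ values. Write $\|\cdot\|$ for the $L_2(P)$ norm with the estimates held fixed.

**Proposition 5.4 (Asymptotic Normality).** *In the setting of Theorem 5.1(b), suppose that on each fold $\hat p,\hat r\ge c$ for a constant $c>0$, that $\|\hat\phi_y-\phi_y\|=o_P(1)$, and that*

$$\|\hat e-e\|\,\|\hat m-m\|+\|\hat r-r\|\,\|D(\hat{\tilde m}-\tilde m)\|=o_P(n^{-1/2}).\tag{8}$$

*Then $\sqrt n\{\hat{\mathbb V}(\pi;y)-\mathbb V(\pi;y)\}\xrightarrow{d}N(0,\operatorname{Var}(\phi_y))$. The same holds for the short-term reward, with $\|\hat e-e\|\,\|\hat\mu-\mu\|$ on the left of (8).*

This is Theorem 6.4 of Wu et al. with the customary boundedness and consistency conditions added. Product rates alone do not suffice: taking $\hat m=m+1$, with all other estimates exact, satisfies (8) but gives the inefficient summand $\phi_y+1-D/p$. The proof in Appendix B is the standard cross-fitting argument (Chernozhukov et al., 2018).

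## 6. Conclusion

Both efficiency bounds follow from an exact formula for the difference of two rewards, together with continuity of two conditional probabilities. The method has two limitations. It verifies a given candidate and does not discover one. It also relies on exact double robustness, so a parameter without that property would again require a remainder estimate.

## A. Proofs of Lemma 5.2 and Theorem 5.1

All proofs are written for the long-term reward. For the short-term reward, replace $(Y,R,r,\tilde m,m)$ by $(S,1,1,S,\mu)$ in the formulas for $\phi$ and $\phi^Q$, so that their third term vanishes. The observation $Z$ and the submodels stay the same, and every step applies as written.

**Proof of Lemma 5.2.** We show that $\phi^Q$ has mean $\mathbb V_P$ under $P$ and mean $\mathbb V_Q$ under $Q$. Finite functions of the conditioning variables can be taken outside each conditional expectation, by restricting to events on which they are bounded.

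*Under $P$, the regressions are correct.* By (4),

$$\mathbb E[DR(Y-\tilde m)\mid X,A,S]=0,\qquad \mathbb E[D(\tilde m-m)\mid X]=0.$$

Since $p_Q$ is a function of $X$ and $r_Q$ is a function of $(X,A,S)$,

$$\mathbb E[\phi^Q\mid X,A,S]=m+\frac{D(\tilde m-m)}{p_Q},\qquad \mathbb E[\phi^Q\mid X]=m.\tag{A.1}$$

Hence $\mathbb E_P[\phi^Q]=\mathbb E[m]=\mathbb V_P$.

*Under $Q$, the weights are correct.* Let $F=(X,S^\pi,Y^\pi)$. When $D=1$ we have $(A,S,Y)=(\pi(X),S^\pi,Y^\pi)$. We may therefore make this substitution in $\tilde m$, $r_Q$ and $Y$ without changing $\phi^Q$. Everything in (5) except $D$ and $R$ is then a function of $F$. Assumptions 4.1 and 4.2, applied on each event $\{\pi(X)=a\}$, give

$$\mathbb E_Q[D\mid F]=p_Q,\qquad \mathbb E_Q[DR\mid F]=p_Q\,r_Q.$$

The weights cancel and the sum telescopes:

$$\mathbb E_Q[\phi^Q\mid F]=m+(\tilde m-m)+(Y^\pi-\tilde m)=Y^\pi.$$

Hence $\mathbb E_Q[\phi^Q]=\mathbb V_Q$. ∎

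**Proof of Theorem 5.1.** Let $h(Z)$ be bounded with mean zero, and let $dP_t=(1+th)\,dP$ for $|t|\,\|h\|_\infty<1$. For any event $B$ and $\sigma$-field $\mathcal G$, Bayes' rule gives

$$P_t(B\mid\mathcal G)=\frac{\mathbb E[\mathbb I_B(1+th)\mid\mathcal G]}{\mathbb E[1+th\mid\mathcal G]}.$$

Consequently,

$$c_t^{-1}P(B\mid\mathcal G)\le P_t(B\mid\mathcal G)\le c_t\,P(B\mid\mathcal G),\qquad c_t=\frac{1+|t|\,\|h\|_\infty}{1-|t|\,\|h\|_\infty}\to1.\tag{A.2}$$

*The submodel lies in $\mathcal M$.* Positivity is preserved by (A.2). Draw $X$ from its law under $P_t$. Given $X$, draw $A$ and the two pairs $(S(a),Y(a))$ independently, using $e_{P_t}$ and the factors in (3) computed under $P_t$. Finally, draw $R$ with success probability $r_{P_t}(A,X,S(A))$. Both independence assumptions hold by construction, and the observed law is $P_t$. By (A.2), the new law (3) is at most $c_t^3$ times the old one, so integrable potential outcomes remain integrable.

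*The derivative.* By (A.1) with $Q=P$, the partial sums of the three terms of $\phi$ are conditional expectations of $\phi$. Each term is therefore in $L_2(P)$. Passing from $\phi$ to $\phi^{P_t}$ multiplies each term by a factor in $[c_t^{-2},c_t^2]$, by (A.2). Thus $\phi^{P_t}\to\phi$ in $L_2(P)$. As $P_t\le2P$, Lemma 5.2 applies, and

$$\frac{\mathbb V_{P_t}-\mathbb V_P}{t}=\mathbb E[\phi^{P_t}h]\longrightarrow\mathbb E[\phi h]=\mathbb E[(\phi-\mathbb V_P)h].$$

Also $\mathbb E[\phi]=\mathbb V_P$ by (A.1). So $\phi-\mathbb V_P$ is an influence function.

*Efficiency.* Bounded mean-zero functions are dense in $L_2^0(P)$, by truncation and centering. The closed span of the scores is therefore all of $L_2^0(P)$. Hence $\phi-\mathbb V_P$ is efficient, and the bound is $\operatorname{Var}(\phi)$. Any influence function, for this family of submodels or a larger one, has the same inner products with this dense set, and so equals $\phi-\mathbb V_P$. ∎

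## B. Proofs of Propositions 5.3 and 5.4

**Proof of Proposition 5.3.** We factor $f_t-f_0$ as a difference of squares, as in the classical proof of the information inequality (Ibragimov and Has'minskii, 1981). By (6),

$$\frac{\mathbb V_{P_t}-\mathbb V_P}{t}=\int\Big\{\phi^{P_t}\big(\sqrt{f_t}+\sqrt{f_0}\big)\Big\}\,\frac{\sqrt{f_t}-\sqrt{f_0}}{t}\,d\nu.$$

By (7), the factor in braces is bounded in $L_2(\nu)$ for small $t$. By (1) and the Cauchy–Schwarz inequality, the integral equals $\mathbb E[G_th]+o(1)$, where

$$G_t=\tfrac12\,\phi^{P_t}\big(1+\sqrt{f_t/f_0}\big)$$

is bounded in $L_2(P)$.

Next, (1) implies $\int|f_t-f_0|\,d\nu\to0$, so $f_t/f_0\to1$ in $P$-probability. Let $\sigma=\operatorname{sign}(p-p_{P_t})$, which is a function of $X$. Then

$$\mathbb E|p-p_{P_t}|=\mathbb E_P[\sigma(D-p_{P_t})]-\mathbb E_{P_t}[\sigma(D-p_{P_t})]\le\int|f_t-f_0|\,d\nu\to0.$$

The same argument, with $R$ and $(X,A,S)$ in place of $D$ and $X$, gives $\mathbb E|r-r_{P_t}|\to0$. Since $p$ and $r$ are positive, $G_t\to\phi$ in $P$-probability.

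Finally, $\mathbb E[|G_th|\,\mathbb I_B]\le\|G_t\|\,\|h\,\mathbb I_B\|$ for every event $B$, so the variables $G_th$ are uniformly integrable. Therefore $\mathbb E[G_th]\to\mathbb E[\phi h]=\mathbb E[(\phi-\mathbb V_P)h]$. ∎

**Proof of Proposition 5.4.** Fix a fold and condition on the other folds. Direct subtraction gives

$$\begin{aligned}
\hat\phi={}&\Big\{m+\frac{D(\tilde m-m)}{\hat p}+\frac{DR(Y-\tilde m)}{\hat p\,\hat r}\Big\}\\
&+\Big(1-\frac D{\hat p}\Big)(\hat m-m)+\frac D{\hat p}\Big(1-\frac R{\hat r}\Big)(\hat{\tilde m}-\tilde m).
\end{aligned}$$

The term in braces has mean $\mathbb V_P$, by the calculation in (A.1). Conditioning the other two terms on $X$ and on $(X,A,S)$, respectively, yields

$$\mathbb E[\hat\phi]-\mathbb V_P=\mathbb E\Big[\frac{(\hat p-p)(\hat m-m)}{\hat p}\Big]+\mathbb E\Big[\frac{D(\hat r-r)(\hat{\tilde m}-\tilde m)}{\hat p\,\hat r}\Big].$$

Since $|\hat p-p|=|\hat e-e|$ and $\hat p,\hat r\ge c$, this is $o_P(n^{-1/2})$ by Cauchy–Schwarz and (8).

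The fold average of $\hat\phi-\phi$ thus has conditional mean $o_P(n^{-1/2})$. Its conditional variance is at most a constant times $\|\hat\phi-\phi\|^2/n=o_P(n^{-1})$. By Chebyshev's inequality, that average is $o_P(n^{-1/2})$. Combining the folds gives

$$\hat{\mathbb V}=\frac1n\sum_{i=1}^n\phi(Z_i)+o_P(n^{-1/2}),$$

and the central limit theorem completes the proof. ∎
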